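# Partial vertex cover in hypergraphs of bounded edge degree: beyond the greedy bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal H$ be a hypergraph with maximum vertex degree $\Delta$ in which every edge meets at most $D$ edges. The (unweighted) $k$-partial vertex cover problem asks for the fewest vertices that together meet at least $k$ edges. El Ouali, Fohlin and Srivastav used the edge degree $D$ to push the approximation ratio below the maximum edge size. We ask what can be achieved in terms of $D$ alone, with edges of any size. The greedy algorithm has worst-case ratio $\ln D\pm O(1)$. We give a deterministic polynomial-time algorithm with ratio $\ln D-\ln\ln D+0.28$, for all $k$ and all sufficiently large $D$. For an absolute constant $C_0$ and every large fixed $D$, the ratio $\ln D-C_0\ln\ln D$ is NP-hard. So unless P = NP the approximation threshold is $\ln D-\Theta(\ln\ln D)$. If the edges meeting any one edge have a fractional cover of size at most a constant $K>1$, then even the leading term drops: we obtain the ratio $\ln\Delta/\big(K\ln\frac K{K-1}\big)+O_K(\sqrt{\ln\Delta})$. Relative to the linear programming relaxation, this leading constant is optimal for every $K$.

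**Keywords** Approximation algorithms · Hypergraphs · Partial vertex cover · Edge degree · Integrality gap · Dependent rounding

## 1 Introduction

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with $n$ vertices and $m$ edges, and let $1\le k\le m$. A set of vertices is a *$k$-partial vertex cover* if it meets at least $k$ edges. We look for one of minimum cardinality. The case $k=m$ is the hitting set problem, or equivalently set cover.

Guarantees for this problem are usually stated in terms of $m$, the maximum edge size $l$, or the maximum vertex degree $\Delta$. A fourth parameter is the maximum *edge degree* $D$, the largest number of edges meeting a single edge. It satisfies $\Delta\le D\le m$. We study how the approximability depends on $D$, and more generally on the structure of the edges around one edge.

### 1.1 Previous work

Gandhi et al. (2004) gave an $l$-approximation for every $k$. El Ouali et al. (2016) brought in the edge degree and obtained the ratio $l(1-\frac1{6D})$ for constant $D$ and $l\ge 3$, by independent randomized rounding followed by repairing. Their paper prompted our question.

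For large edges the best bounds are logarithmic. Write $H_j=1+\frac12+\dots+\frac1j$. The greedy algorithm has ratio $H_\Delta$ for hitting set (Johnson 1974; Lovász 1975) and for partial covers (Slavík 1997b). For $k=m$, Fürer and Yu (2011) reached $H_\Delta-0.6402+o(1)$. Saket and Sviridenko (2012) reached $(l-1)(1-\Delta^{-1/(l-1)})+1$, which tends to $1+\ln\Delta$ as $l$ grows. Berger and Holzman (2026) review the bounds on the integrality gap and determine it for $\Delta=3$.

On the negative side, the ratio $\ln\Delta-O(\ln\ln\Delta)$ is NP-hard (Trevisan 2001, refining Feige 1998). Gupta et al. (2023) ask where the truth lies between these bounds. Even regular uniform hypergraphs can have integrality gap at least $\ln\Delta-12\ln\ln\Delta$ (Moreira and Kohayakawa 2004).

The closest earlier result is due to Slavík (1997a): for $k=m$ the greedy algorithm has ratio at most $\ln m-\ln\ln m+0.78$. For that algorithm $m$ cannot be replaced by $D$. Johnson's examples with greedy ratio $H_\Delta-1$ are bipartite graphs, and so have $D<2\Delta$. In terms of $D$, none of the results above gives more than $\ln D-O(1)$.

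### 1.2 Our contribution

We show that a different algorithm achieves Slavík's bound with the local parameter $D$ in place of $m$. For all $k$ and large $D$ its ratio is
$$\ln D-\ln\ln D+(\ln 2+\gamma-1)+o(1),$$
where $\gamma$ is Euler's constant and $\ln2+\gamma-1=0.2703\ldots$ (Theorem 1). The saving has the right order. For $k=m$ the integrality gap is $\ln D-\Theta(\ln\ln D)$ (Theorem 4), and for large fixed $D$ the ratio $\ln D-C_0\ln\ln D$ is NP-hard (Theorem 5). We do not determine the coefficient of $\ln\ln D$.

Our second result concerns the leading term. Put
$$\psi(K):=K\ln\frac K{K-1}=1+\frac1{2K}+\frac1{3K^2}+\cdots\qquad(K>1).$$
If the whole hypergraph has a fractional cover of constant size $K$, then the classical greedy analysis gives the ratio $\ln m/\psi(K)+O(1)$. We show that it suffices to assume this for the edges meeting each single edge. The ratio is then $\ln\Delta/\psi(K)+O_K(\sqrt{\ln\Delta})$ for all $k$ (Theorem 2). For $K=2$ the leading term is about $0.72\ln\Delta$. For $k=m$ the same bound holds in regular uniform hypergraphs with $D\le K\Delta$ (Corollary 1). In both statements the constant $1/\psi(K)$ matches the integrality gap (Theorem 3).

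Both algorithms replace independent rounding by a fixed number of draws from vertex sets that lie inside an edge. This is a form of stratified sampling. Our contribution is the choice of these sets and its analysis. The derandomization is the pipage rounding of Ageev and Sviridenko (2004). The division into heavy and light edges follows Inamdar and Varadarajan (2018) and Chekuri et al. (2019). The gap examples are standard random constructions, and Theorem 5 is the Feige–Trevisan reduction with the edge degree accounted for.

### 1.3 Outline of the paper

Section 2 fixes notation and introduces sampling plans. Section 3 turns a plan into a partial cover. Plans for bounded edge degree and for bounded local fractional cover number are constructed in Sects. 4 and 5. Section 6 contains the lower bounds.

## 2 Preliminaries and definitions

### 2.1 Graph-theoretical notions

Edges are non-empty and may be repeated. Let $[t]=\{1,\dots,t\}$. For a vector $x$ and a set $S$ of indices, let $x(S)=\sum_{v\in S}x_v$, and let $x|_S$ agree with $x$ on $S$ and vanish elsewhere. Let $N(E)$ be the family of edges meeting $E$, including $E$ itself. The degree of $E$ is $|N(E)|$.

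A *fractional cover* is a vector $x\ge0$ on $V$ with $x(E)\ge1$ for all edges $E$. A *fractional matching* is a vector $y\ge0$ on $\mathcal E$ with $\sum_{F\ni v}y_F\le1$ for all $v$. By duality, the minimum of $x(V)$ equals the maximum of $y(\mathcal E)$. We call this value $\tau^*$, and write $\tau$ for the minimum size of a hitting set. We have $m\le\Delta\tau^*$. Optimal $x$ and $y$ satisfy complementary slackness:
$$x_v>0\ \Rightarrow\ \sum_{F\ni v}y_F=1,\qquad\qquad y_F>0\ \Rightarrow\ x(F)=1.\tag{1}$$

The *local fractional cover number* is
$$\kappa:=\max_{E\in\mathcal E}\tau^*(N(E)).$$
It is at most $\min\{l,\tau^*\}$, and it can stay bounded while both $l$ and $\tau^*$ grow. Deleting edges increases none of $\Delta$, $D$ and $\kappa$.

### 2.2 Sampling plans

A *plan* is a list $P=(p_1,\dots,p_N)$ of non-negative rational vectors on $V$ with $p_i(V)\le1$. It describes $N$ independent draws. Draw $i$ selects $v$ with probability $p_i(v)$, and nothing with probability $1-p_i(V)$. The *size* of $P$ and the probability that $P$ misses $E$ are
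$$|P|:=\sum_i p_i(V),\qquad \mu_P(E):=\prod_i\big(1-p_i(E)\big).$$
When plans are concatenated, sizes add and miss probabilities multiply.

For a rational vector $a\ge0$, the *independent plan* $I(a)$ has one draw for each vertex $v$, which selects $v$ with probability $\min\{1,a_v\}$. Clearly
$$|I(a)|\le a(V),\qquad \mu_{I(a)}(E)\le e^{-a(E)}.\tag{2}$$

**Lemma 1** *Given a plan $P$, one can find in deterministic polynomial time a set of at most $|P|+1$ vertices that meets at least $f(P):=\sum_E(1-\mu_P(E))$ edges.*

*Proof* The function $f$ is affine in each $p_i$. So for $i=1,\dots,N$ in turn we can move the whole mass $t_i=p_i(V)$ to a single vertex $v_i$ without decreasing $f$. Then
$$f=\sum_E\Big(1-\prod_{i:\,v_i\in E}(1-t_i)\Big).$$
Suppose $t_i,t_j\in(0,1)$ with $i\ne j$. Along the line $(t_i+\delta,t_j-\delta)$ the function $f$ is convex, since $(1-t_i-\delta)(1-t_j+\delta)$ is concave in $\delta$. Hence one of the two extreme feasible values of $\delta$ does not decrease $f$, and it makes $t_i$ or $t_j$ integral. Repeat this until at most one $t_i$ is fractional, and raise that one to $1$. The set $\{v_i:t_i=1\}$ is as required. ∎

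## 3 The algorithm and estimation of the cover size

We use the standard relaxation
$$\text{(LP)}\qquad\min\ x(V)\quad\text{s.t.}\quad x(E)\ge z_E\ \ (E\in\mathcal E),\quad \sum_Ez_E\ge k,\quad x_v,z_E\in[0,1].$$
Let $(x^*,z^*)$ be an optimal solution, $\mathrm{Opt}^*$ its value, and $\mathrm{Opt}$ the integral optimum. For $k=m$ these values are $\tau^*$ and $\tau$.

### 3.1 The algorithm

**Algorithm 1**

*Input:* a hypergraph $\mathcal H$ and $k\le m$. *Output:* a $k$-partial vertex cover $C$.

1. **LP relaxation.** Solve (LP). If $\mathrm{Opt}^*\le1$, return a vertex of maximum degree.
2. **Plan.** Construct a plan $P$ as in Sect. 4 or Sect. 5.
3. **Rounding.** Let $C$ be the set obtained from $P$ by Lemma 1.
4. **Repairing.** While $C$ meets fewer than $k$ edges, add a vertex that lies in the most uncovered edges.
5. Return $C$.

The early return in Step 1 is correct because $k\le\sum_Ex^*(E)\le\Delta\,\mathrm{Opt}^*$.

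### 3.2 The size of the cover

Given $\eta\in(0,1)$, call an edge *heavy* if $x^*(E)\ge1-\eta$, and *light* otherwise.

**Lemma 2** *Let $r>0$ satisfy $e^{-r(1-\eta)}\le\eta$, and let $b$ be a positive integer. Suppose that*

(i) *$\mu_P(E)\le e^{-rx^*(E)}$ for every edge $E$, and*

(ii) *$\sum_{E\text{ heavy}}\mu_P(E)\le b\,\mathrm{Opt}^*$.*

*Then Algorithm 1 returns a set with $|C|\le|P|+H_b\,\mathrm{Opt}^*+1$.*

*Proof* We may assume $\mathrm{Opt}^*>1$. The inequality $e^{-rt}\le1-t$ holds at $t=0$ and at $t=1-\eta$, and by convexity it holds in between. So a light edge has $1-\mu_P(E)\ge x^*(E)\ge z^*_E$. A heavy edge has $1-\mu_P(E)\ge z_E^*-\mu_P(E)$. Hence $f(P)\ge k-b\,\mathrm{Opt}^*$.

Let $d$ be $k$ minus the number of edges met by $C$. After Step 3 we have $|C|\le|P|+1$ and $d\le b\,\mathrm{Opt}^*$. While $d>0$,
$$\sum_{E\text{ uncovered}}x^*(E)\ \ge\sum_{E\text{ uncovered}}z^*_E\ \ge\ d.$$
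So some vertex lies in at least $j:=\lceil d/\mathrm{Opt}^*\rceil$ uncovered edges, and $j\le d$. Put
$$\Phi(d)=\int_0^{\max\{d,0\}}\frac{dt}{\lceil t/\mathrm{Opt}^*\rceil}.$$
The integrand is at least $1/j$ on $(d-j,d]$, so each repairing step lowers $\Phi$ by at least $1$. The number of these steps is therefore at most $\Phi(b\,\mathrm{Opt}^*)=H_b\,\mathrm{Opt}^*$. ∎

The additive $1$ does not affect the approximation ratio.

**Proposition 1** *Suppose a polynomial-time algorithm guarantees $|C|\le\rho\,\mathrm{Opt}^*+1$, with $\rho\ge2$, on a class of hypergraphs closed under edge deletion. Then the class admits a polynomial-time $\rho$-approximation.*

*Proof* For each vertex $v$, take $v$, delete its edges, lower $k$ accordingly, and run the algorithm if $k$ is still positive. Return the best result. If $v$ belongs to an optimal solution, the size is at most $1+\rho(\mathrm{Opt}-1)+1\le\rho\,\mathrm{Opt}$. ∎

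## 4 Analysis for bounded edge degree

In this section all edge degrees are at most $D$, and $D$ is sufficiently large. It need not be constant, and the edge sizes are arbitrary. Write $x=x^*$ and $L=\ln D$, and choose
$$r=\lfloor L-2\ln L\rfloor,\qquad \varepsilon=1/\lceil\sqrt r\,\rceil,\qquad\eta=r^{-2}.\tag{3}$$

**Blocks.** Start with $R=V$. While some edge $F$ has $x(F\cap R)\ge\varepsilon$, declare $F\cap R$ a *block* and remove it from $R$. The blocks are disjoint, each lies inside an edge, and each has $x$-mass at least $\varepsilon$. At the end, every edge has $x$-mass less than $\varepsilon$ outside the blocks.

**The plan.** For each block $S$ make $n_S=\lfloor r\,x(S)\rfloor$ draws from the probability vector $q_S=x|_S/x(S)$. Then append $I(a)$, where
$$a=rx-\sum_Sn_Sq_S\ \ge 0.$$
The resulting plan $P$ has $|P|\le r\,\mathrm{Opt}^*$.

**Theorem 1** *Let $D$ be sufficiently large and let $\mathcal H$ have maximum edge degree at most $D$. For every $k$, Algorithm 1 with this plan returns a $k$-partial vertex cover with $|C|\le\rho(D)\,\mathrm{Opt}^*+1$, where*
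$$\rho(D)=\ln D-\ln\ln D+\ln2+\gamma-1+O\big(1/\sqrt{\ln D}\,\big).$$
*Consequently there is a deterministic $\rho(D)$-approximation, with running time polynomial in $n$, $m$ and $\ln D$.*

*Proof* Since $1-p\le e^{-p-p^2/2}$ on $[0,1]$, inequality (2) gives for every edge
$$\mu_P(E)\le\exp\Big(-r\,x(E)-\frac12\sum_Sn_S\,q_S(E)^2\Big).\tag{4}$$
In particular, condition (i) of Lemma 2 holds. Also $e^{-r(1-\eta)}\le\eta$ by (3).

Let $M_E$ be the total $x$-mass of the blocks that meet $E$, and put
$$c=\tfrac12\,(r-1/\varepsilon)(1-\eta-\varepsilon)^2=\tfrac L2\big(1-O(L^{-1/2})\big).$$

**Claim 1** *Every heavy edge satisfies $\mu_P(E)\le e^{-r-1+1/r}M_E/c$.*

*Proof of Claim 1* Since $x(S)\ge\varepsilon$, we have $n_S\ge r\,x(S)-1\ge(r-1/\varepsilon)\,x(S)$. A heavy edge has $\sum_Sx(S\cap E)\ge1-\eta-\varepsilon$, so $M_E>0$. Cauchy–Schwarz over the blocks meeting $E$ gives
$$\frac12\sum_Sn_Sq_S(E)^2\ \ge\ \frac{r-1/\varepsilon}2\sum_S\frac{x(S\cap E)^2}{x(S)}\ \ge\ \frac{r-1/\varepsilon}2\cdot\frac{\big(\sum_Sx(S\cap E)\big)^2}{M_E}\ \ge\ \frac c{M_E}.$$
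Moreover $r\,x(E)\ge r-1/r$. The claim follows from (4) and the inequality $e^{-t}\le1/(et)$ for $t>0$.

**Claim 2** $\sum_EM_E\le D\,\mathrm{Opt}^*$.

*Proof of Claim 2* A block lies inside an edge, so it meets at most $D$ edges. Hence $\sum_EM_E\le D\sum_Sx(S)\le D\,\mathrm{Opt}^*$.

By Claims 1 and 2, condition (ii) of Lemma 2 holds with
$$b=\big\lceil De^{-r-1+1/r}/c\big\rceil.$$
By (3) we have $b=\Theta(L)$. Using $H_b=\ln b+\gamma+O(1/b)$ we get
$$r+H_b=L-1-\ln c+\gamma+O(1/L)=L-\ln L+\ln2+\gamma-1+O(L^{-1/2}).$$
Lemma 2 and Proposition 1 complete the proof. ∎

## 5 Analysis for bounded local fractional cover number

Fix $K>1$. In Sect. 4 it was enough to control $M_E$ on average. To lower the leading constant we obtain a gain for every edge. We draw from whole edges, selected according to an optimal fractional matching. Such a selection may serve some edges badly, but one cheap correction vector compensates for all of them at once.

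**Proposition 2** *Let $x$ be an optimal fractional cover and $y$ an optimal fractional matching of a hypergraph, both rational. Suppose that $y(N(E))\le K$ for every edge $E$. For every integer $s\ge1$ one can compute, deterministically and in time polynomial in $s$ and the input size, a plan $P$ with*
$$|P|\le\big(s+O_K(\sqrt s)\big)\tau^*\qquad\text{and}\qquad\mu_P(E)\le e^{-s\psi(K)}\quad\text{for all }E.$$

*Proof* The function $h(p)=-\ln(1-p)/p=\sum_{j\ge0}p^j/(j+1)$ is increasing and convex on $[0,1)$, and $h(1/K)=\psi(K)$. Let $\alpha+\beta p$ be its tangent at $p=1/K$. Then
$$\beta>0,\qquad\alpha+\beta/K=\psi(K),\qquad1-p\le e^{-\alpha p-\beta p^2}\quad(0\le p\le1).\tag{5}$$
Fix an integer $c\ge\max\{|\alpha|,\beta\}$ depending only on $K$, and put $\theta=\lceil\sqrt s\,\rceil$.

Given integers $\xi_F\in\{\lfloor sy_F\rfloor,\lceil sy_F\rceil\}$, define for vertices $u,v$, possibly equal,
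$$\delta_{uv}=\sum_{F\ni u,v}(\xi_F-sy_F),\qquad\sigma_v=\theta+\frac1{2\theta}\Big(\delta_{vv}^2+\sum_ux_u\delta_{uv}^2\Big),\qquad a_v=c\,x_v\sigma_v.$$
The plan $P$ consists of $\xi_F$ draws from $x|_F$ for each edge $F$, followed by $I(a)$. This is a valid plan, because $\xi_F>0$ implies $x(F)=1$ by (1).

**Claim 3** *For every choice of $\xi$ and every edge $E$, we have $\mu_P(E)\le e^{-s\psi(K)}$.*

*Proof of Claim 3* Let $w=x|_E/x(E)$. This is a probability vector with $w\le x|_E$. Put $p_F=w(F)$. By (1),
$$\sum_Fy_Fp_F=\sum_vw_v\sum_{F\ni v}y_F=1.$$
Since $p_F=0$ outside $N(E)$, Cauchy–Schwarz gives $\sum_Fy_Fp_F^2\ge1/y(N(E))\ge1/K$. Therefore
$$\sum_F\xi_Fp_F=s+\sum_vw_v\delta_{vv},\qquad\sum_F\xi_Fp_F^2\ge\frac sK+\sum_{u,v}w_uw_v\delta_{uv}.$$
From $|t|\le\theta/2+t^2/(2\theta)$ and $w\le x$ we obtain
$$|\delta_{vv}|+\sum_uw_u|\delta_{uv}|\le\sigma_v.$$
Together with (5) this yields
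$$\sum_F\xi_F(\alpha p_F+\beta p_F^2)\ \ge\ s\psi(K)-c\sum_vw_v\sigma_v\ \ge\ s\psi(K)-a(E).$$
A draw from $x|_F$ hits $E$ with probability $x(E\cap F)\ge p_F$. So by (2) and (5),
$$\mu_P(E)\le e^{-a(E)}\prod_F(1-p_F)^{\xi_F}\le e^{-s\psi(K)}.$$

**Claim 4** *One can compute $\xi$ such that $|P|\le(s+2c\theta)\tau^*$.*

*Proof of Claim 4* Choose the $\xi_F$ independently with mean $sy_F$. Then $\mathrm{Var}(\xi_F)\le sy_F$, and so $\mathbb E(\delta_{uv}^2)\le s\sum_{F\ni u,v}y_F$. In particular $\mathbb E(\delta_{vv}^2)\le s$, and by (1),
$$\mathbb E\Big(\sum_ux_u\delta_{uv}^2\Big)\le s\sum_{F\ni v}y_F\,x(F)\le s.$$
Thus $\mathbb E(\sigma_v)\le\theta+s/\theta\le2\theta$. The quantity $\sum_F\xi_F+a(V)$ bounds $|P|$ from above and has expectation at most $(s+2c\theta)\tau^*$. It is an explicit quadratic polynomial in the independent variables $\xi_F$. We can therefore fix these variables one at a time without increasing its conditional expectation.

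Claims 3 and 4 prove the proposition. ∎

**Theorem 2** *Fix $K>1$. Let $\mathcal H$ have $\kappa\le K$ and maximum vertex degree at most $\Delta$, where $\Delta\ge3$. For every $k$ one can find in deterministic polynomial time a $k$-partial vertex cover with $|C|\le\rho\,\mathrm{Opt}^*+1$, and also one with $|C|\le\rho\,\mathrm{Opt}$, where*
$$\rho=\frac{\ln\Delta}{\psi(K)}+O_K\big(\sqrt{\ln\Delta}\,\big).$$

*Proof* Put $\eta=1/(1+\lceil\ln\Delta\rceil)$ and $r=\lceil2\ln(1/\eta)\rceil$, so that $e^{-r(1-\eta)}\le\eta$. Let $\mathcal G$ be the hypergraph of heavy edges. The vector $x^*/(1-\eta)$ is a fractional cover of $\mathcal G$, so $\tau^*(\mathcal G)\le\mathrm{Opt}^*/(1-\eta)$.

Compute an optimal fractional cover and an optimal fractional matching $y$ of $\mathcal G$. Extend $y$ by zero to the light edges. The restriction of $y$ to $N(E)$ is a fractional matching of $N(E)$, so $y(N(E))\le\kappa\le K$. Apply Proposition 2 to $\mathcal G$ with $s=\lceil\ln\Delta/\psi(K)\rceil$, and append $I(rx^*)$ to the plan obtained.

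Condition (i) of Lemma 2 holds by (2). There are at most $\Delta\tau^*(\mathcal G)$ heavy edges, and each is missed with probability at most $1/\Delta$. So (ii) holds with $b=2$. Hence
$$|C|\le\Big(\frac{s+O_K(\sqrt s)}{1-\eta}+r+\frac32\Big)\mathrm{Opt}^*+1.$$
Since $s\eta=O(1)$ and $r=O(1+\ln\ln\Delta)$, this is the first assertion. The second follows from Proposition 1. ∎

**Corollary 1** *Fix $K>1$.*

(i) *A $\Delta$-regular $l$-uniform hypergraph with $\Delta\ge3$ and maximum edge degree at most $K\Delta$ has*
$$\tau\le\Big(\frac{\ln\Delta}{\psi(K)}+O_K\big(\sqrt{\ln\Delta}\,\big)\Big)\frac nl.$$

(ii) *Let $A$ be a subset of a finite group $G$ with $|A|\ge3$ and $|A^{-1}A|\le K|A|$. Then $G$ is the union of at most $\big(\ln|A|/\psi(K)+O_K(\sqrt{\ln|A|})\big)|G|/|A|$ left translates of $A$.*

*Proof* (i) The vectors $x\equiv1/l$ and $y\equiv1/\Delta$ both have value $n/l=m/\Delta\ge1$, so they are optimal, and $y(N(E))\le K$. Apply Proposition 2 with $s=\lceil\ln\Delta/\psi(K)\rceil$, and then Lemma 1. At most $m/\Delta$ edges stay uncovered. Add one vertex from each of them.

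(ii) Apply (i) to the edges $hA^{-1}$, $h\in G$. Here $g\in hA^{-1}$ if and only if $h\in gA$. Two edges $hA^{-1}$ and $h'A^{-1}$ meet if and only if $h'\in hA^{-1}A$. ∎

For comparison, the greedy bound for an arbitrary set $A$ is $H_{|A|}\,|G|/|A|$ translates (see Bollobás et al. 2011).

## 6 Lower bounds

All lower bounds hold already for $k=m$.

### 6.1 Integrality gaps

The constant $1/\psi(K)$ cannot be lowered, either in the bound relative to $\mathrm{Opt}^*$ in Theorem 2 or in Corollary 1.

**Theorem 3** *Fix $K>1$. For every large $m$ there is a set $A\subseteq\mathbb Z_m$ of size $\Delta\ge m/K$ whose $m$ translates form a $\Delta$-regular $\Delta$-uniform hypergraph with $D\le K\Delta$, $\kappa\le K$ and*
$$\tau/\tau^*\ge\ln\Delta/\psi(K)-O_K(\ln\ln\Delta).$$

*Proof* Put each element into $A$ independently with probability $p=1/K+m^{-1/3}$. By Chebyshev's inequality, $|A|\ge m/K$ with probability $1-o(1)$. In that case $D\le m\le K\Delta$ and $\kappa\le\tau^*=m/|A|\le K$.

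Let $t=\lfloor(\ln m-5\ln\ln m)/(-\ln(1-p))\rfloor$. A set $S$ of size $t$ is a hitting set only if every translate of $S$ meets $A$. Each translate of $S$ meets at most $t^2$ translates, so at least $m/t^2$ of them are pairwise disjoint. Hence the probability that some $t$-set is a hitting set is at most
$$m^t\exp\big(-m(1-p)^t/t^2\big)\le\exp\big(t\ln m-(\ln m)^5/t^2\big)=o(1).$$
So some $A$ has $|A|\ge m/K$ and $\tau/\tau^*\ge t/K=\ln m/\psi(K)-O_K(\ln\ln m)$. Finally, $m/K\le\Delta\le m$. ∎

*Remark* Replacing each vertex by four twins makes these hypergraphs $4\Delta$-uniform without changing $\Delta$, $\tau$ or $\tau^*$. So the bound $l(1-\frac{l-1}{4\Delta})\mathrm{Opt}^*$ stated in Theorem 4 of El Ouali et al. (2016) cannot hold at $l=4\Delta$. We do not use that result.

**Theorem 4** *Let $g(D)$ be the supremum of $\tau/\tau^*$ over hypergraphs with maximum edge degree at most $D$. For large $D$,*
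$$\ln D-2\ln\ln D-\ln\ln\ln D-5\ \le\ g(D)\ \le\ \ln D-\ln\ln D+1.28.$$

*Proof* The upper bound follows from Theorem 1 and $\tau^*\ge1$.

For the lower bound let $L=\ln D$, $t=\lceil L\rceil$, $r=L-2\ln L-\ln\ln L-5$ and $s=\lfloor rt\rfloor\le t^2$. On $n=t^3$ vertices choose $D$ edges of size $t^2$, independently and uniformly. Then $\tau^*\le t$, and all edge degrees are at most $D$. A random edge avoids a given $s$-set with probability
$$\prod_{i=0}^{s-1}\Big(1-\frac{t^2}{n-i}\Big)\ge\Big(1-\frac1{t-1}\Big)^s\ge e^{-s/(t-2)}\ge e^{-r-3}.$$
So the probability that some $s$-set is a hitting set is at most
$$n^s\exp(-De^{-r-3})\le\exp\big(3t^2\ln t-e^2L^2\ln L\big)<1.$$
Hence some choice has $\tau\ge s+1>r\tau^*$. ∎

### 6.2 Hardness of approximation

We use the following form of label cover, obtained by Feige (1998, Sect. 2) from the parallel repetition theorem of Raz (1998).

**Lemma 3** *There is a constant $c_0>0$ such that the following problem is NP-hard for every fixed integer $u\ge1$. The input is a bipartite graph with sides $A$ and $B$, with all degrees $3^u$ in $A$ and $5^u$ in $B$, and a map $\pi_{ab}:[7^u]\to[2^u]$ for each edge $ab$. A labelling $\varphi$ of $A$ by $[7^u]$ and of $B$ by $[2^u]$ satisfies $ab$ if $\pi_{ab}(\varphi(a))=\varphi(b)$. One must distinguish instances where some labelling satisfies all edges from those where none satisfies more than a fraction $2^{-c_0u}$.*

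The reduction below follows Feige (1998) and Trevisan (2001). As in Moshkovitz (2015), soundness is argued through agreement among several neighbours of a vertex of $B$. We give the details because the edge degree has to be bounded.

**Theorem 5** *There is an absolute constant $C_0$ such that, for every sufficiently large fixed $D$, it is NP-hard to approximate $\tau$ within $\ln D-C_0\ln\ln D$ in hypergraphs with maximum edge degree at most $D$.*

*Proof* Let $M$ be a large constant integer, and put
$$t=\lceil\ln M\rceil,\qquad r=\ln M-3\ln\ln M,\qquad s=\lfloor rt\rfloor.$$
Let $u$ be least such that $2^{-c_0u}<t^{-9}$ and $q:=5^u\ge t$. Then $u=O(\ln t)$.

**Claim 5** *There are maps $\chi_\omega:[M]\to[t]$, $\omega\in[2^u]$, with the following property. For every $\Omega\subseteq[2^u]$ with $|\Omega|\le s$ and every $\iota:\Omega\to[t]$, some $j\in[M]$ has $\chi_\omega(j)\ne\iota(\omega)$ for all $\omega\in\Omega$.*

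*Proof of Claim 5* Choose all values independently and uniformly. Since $(1-1/t)^s\ge e^{-r-2}$, a given pair $(\Omega,\iota)$ fails with probability at most $\exp(-e^{-2}(\ln M)^3)$. There are at most $(2^ut+1)^s=\exp(O(t^2\ln t))$ pairs. So the maps exist, and as $M$ is constant they can be found by exhaustive search.

Take an instance as in Lemma 3. For each $b\in B$ identify the neighbours of $b$ with the field $\mathbb F_q$. Fix distinct $g_1,\dots,g_t\in\mathbb F_q$. Each triple $T=(b,\lambda,\nu)\in B\times\mathbb F_q^2$ determines neighbours $a_i=\lambda+\nu g_i$ of $b$, for $i\in[t]$. For a uniformly random $T$, each $a_i$ is uniform in $A$. Given $b$, the vertices $a_i$ and $a_{i'}$ with $i\ne i'$ are independent uniform neighbours of $b$.

The hypergraph has vertex set $A\times[7^u]$. For each triple $T$ and each $j\in[M]$ it has the edge
$$E_{T,j}=\big\{(a_i,\sigma):\ i\in[t],\ \sigma\in[7^u],\ \chi_{\pi_{a_ib}(\sigma)}(j)=i\big\}.$$
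Two edges can meet only if their triples determine a common vertex of $A$. Each vertex of $A$ arises from at most $3^uq^2$ triples. So all edge degrees are at most $t\,3^uq^2M\le M(\ln M)^{C_1}$, for an absolute constant $C_1$.

If $\varphi$ satisfies all edges of the instance, then $\{(a,\varphi(a)):a\in A\}$ meets $E_{T,j}$ at the index $i=\chi_{\varphi(b)}(j)$. Thus $\tau\le|A|$. In particular, an instance that produces an empty edge can be rejected at once.

**Claim 6** *If $\tau\le(r-2)|A|$, then some labelling satisfies at least a fraction $t^{-9}$ of the edges.*

*Proof of Claim 6* Let $C$ be a minimum hitting set and put $\Lambda(a)=\{\sigma:(a,\sigma)\in C\}$. Call $T$ *consistent* if the sets $\pi_{a_ib}(\Lambda(a_i))$, $i\in[t]$, are not pairwise disjoint. Put $X_T=\sum_i|\Lambda(a_i)|$.

Suppose $T$ is not consistent. Let $\Omega$ be the union of these sets, and let $\iota(\omega)$ be the index of the set containing $\omega$. If $X_T\le s$, then Claim 5 yields an edge $E_{T,j}$ that $C$ misses. So $X_T>rt$. Since $\mathbb E(X_T)\le(r-2)t$, a random $T$ is consistent with probability at least $2/r\ge2/t$.

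By Markov's inequality, some $|\Lambda(a_i)|$ exceeds $t^3$ with probability at most $t\cdot r/t^3\le1/t$. Hence there are fixed indices $i\ne i'$ for which the following event has probability at least $t^{-3}$: the lists $\Lambda(a_i)$ and $\Lambda(a_{i'})$ have size at most $t^3$, and their images under $\pi_{a_ib}$ and $\pi_{a_{i'}b}$ intersect.

Label each $a\in A$ by a random element of $\Lambda(a)$. Independently, label each $b\in B$ by $\pi_{a'b}(\sigma')$, where $a'$ is a random neighbour of $b$ and $\sigma'$ is random in $\Lambda(a')$. Use arbitrary labels when a list is empty. A random edge is then satisfied with probability at least $t^{-3}\cdot t^{-6}$, which proves the claim.

By Lemma 3 and Claim 6, approximating $\tau$ within $r-2$ is NP-hard. Take $M=\lfloor D/(\ln D)^{C_1}\rfloor$. Then all edge degrees are at most $D$, and $r-2\ge\ln D-(C_1+4)\ln\ln D$. ∎

## 7 Further work

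The main open point is the coefficient of $\ln\ln D$. For the integrality gap, Theorem 4 places it between $1$ and $2$. For the approximation threshold we only know that it lies between $1$ and $C_0$.

Theorem 2 is sharp relative to (LP), but we have no matching hardness result. It would be interesting to know whether a stronger relaxation beats the constant $1/\psi(K)$, and whether the error term $O_K(\sqrt{\ln\Delta})$ can be reduced.

## References

- Ageev AA, Sviridenko MI (2004) Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J Comb Optim 8:307–328
- Berger E, Holzman R (2026) A sharp bound on the integrality gap in the 3-set cover problem. arXiv:2606.16921
- Bollobás B, Janson S, Riordan O (2011) On covering by translates of a set. Random Struct Algorithms 38:33–67
- Chekuri C, Quanrud K, Zhang Z (2019) On approximating partial set cover and generalizations. arXiv:1907.04413
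- El Ouali M, Fohlin H, Srivastav A (2016) An approximation algorithm for the partial vertex cover problem in hypergraphs. J Comb Optim 31:846–864
- Feige U (1998) A threshold of ln n for approximating set cover. J ACM 45:634–652
- Fürer M, Yu H (2011) Packing-based approximation algorithm for the k-set cover problem. In: Proc. ISAAC, pp 484–493
- Gandhi R, Khuller S, Srinivasan A (2004) Approximation algorithms for partial covering problems. J Algorithms 53:55–84
- Gupta A, Lee E, Li J (2023) A local search-based approach for set covering. In: Proc. SOSA; arXiv:2211.04444
- Inamdar T, Varadarajan K (2018) On partial covering for geometric set systems. In: Proc. SoCG
- Johnson DS (1974) Approximation algorithms for combinatorial problems. J Comput Syst Sci 9:256–278
- Lovász L (1975) On the ratio of optimal integral and fractional covers. Discrete Math 13:383–390
- Moreira CGT de A, Kohayakawa Y (2004) Bounds for optimal coverings. Discrete Appl Math 141:263–276
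- Moshkovitz D (2015) The projection games conjecture and the NP-hardness of ln n-approximating set-cover. Theory Comput 11:221–235
- Raz R (1998) A parallel repetition theorem. SIAM J Comput 27:763–803
- Saket R, Sviridenko M (2012) New and improved bounds for the minimum set cover problem. In: Proc. APPROX-RANDOM, pp 288–300
- Slavík P (1997a) A tight analysis of the greedy algorithm for set cover. J Algorithms 25:237–254
- Slavík P (1997b) Improved performance of the greedy algorithm for partial cover. Inf Process Lett 64:251–254
- Trevisan L (2001) Non-approximability results for optimization problems on bounded degree instances. In: Proc. 33rd STOC, pp 453–461
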